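# Minimax Oracle Bounds for a Normal Mean with Arbitrary Known Covariance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An $n$-vector is observed in Gaussian noise with known positive definite covariance matrix, and estimators are judged by the largest ratio of their risk to a 'keep or kill' bench-mark. Johnstone and Silverman showed, under two conditions on the covariance, that the best ratio has order $\log n$, but their upper and lower constants differ. We determine the best ratio for every such matrix in terms of a deterministic modulus, up to absolute constant factors and an additive term of order $(\log\log n)^4$. This gives a necessary and sufficient condition for universal soft thresholding to be optimal in order. Their lower bound is also shown to hold with neither condition. Our bounds give the exact coefficient of $\log n$ whenever the modulus is insensitive to a truncation parameter. For continuously differentiable, compactly supported wavelets, thresholding attains that coefficient in periodic stationary noise with continuous positive spectral density. In long-range dependent fractional Gaussian noise, no co-ordinatewise estimator does so. The upper bound is proved through Bayes risks and does not supply an algorithm.

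*Keywords*: CORRELATED NOISE; DECISION THEORY; LONG-RANGE DEPENDENCE; MINIMAX ESTIMATION; ORACLE INEQUALITY; SPARSITY; WAVELET THRESHOLDING

## 1. INTRODUCTION

### 1.1. *Oracle Inequalities for Correlated Noise*

Consider the estimation of $\theta$ from a single observation

$$X\sim N_n(\theta,V),\tag{1}$$

where $V$ is known and positive definite. Write $\sigma_i^2=V_{ii}$ and $\tau_i^2=\operatorname{var}(X_i\mid X_k,\,k\ne i)$, and let $\overline{\sigma^2}$ and $\overline{\tau^2}$ be their averages over $i$. An oracle that tells us which co-ordinates to keep attains risk $\sum(\theta_i^2\wedge\sigma_i^2)$. The price of doing without it is the minimax ratio

$$\Lambda(V)=\inf_{\hat\theta}\sup_{\theta\in\mathbb R^n}\frac{E\|\hat\theta-\theta\|^2}{\overline{\sigma^2}+\sum_i(\theta_i^2\wedge\sigma_i^2)}.\tag{2}$$

Donoho and Johnstone (1994) proved that $\Lambda(I)\sim2\log n$. Johnstone and Silverman (1997), theorem 1, showed that soft thresholding at the 'universal' levels $\sigma_i\sqrt{2\log n}$ gives, for every $V$,

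$$\Lambda(V)\le1+2\log n.\tag{3}$$

Their main theorem is the lower bound

$$\Lambda(V_n)\ge\{1+o(1)\}\,(\overline{\tau^2}/\overline{\sigma^2})\,2\log n.\tag{4}$$

It assumes a reverse Hölder inequality for the $\sigma_i^2$ and boundedness of $\overline{\sigma^2}/\overline{\tau^2}$, and they conjectured that milder conditions would suffice. We ask which covariances force the order $\log n$, what the order is otherwise, and where the true constant lies between (3) and (4).

### 1.2. *Sparsity and Dependence*

Later work has treated related problems for particular kinds of dependence. Johnstone (1999) obtained adaptive rates over Besov classes under short- and long-range dependence. Hall and Jin (2010) showed how the precision matrix can be exploited in sparse detection. Jin *et al.* (2014) found that, for a sparse Gram matrix, the difficulty of variable selection is governed by small clusters of co-ordinates, an idea that reappears below.

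Closest to our problem, Kotekal and Gao (2023) found the minimax estimation rate over sparse vectors in equicorrelated noise. They noted that the conditions for (4) fail as the correlation approaches 1. Pathak and Ma (2024) found sparse estimation rates in the worst case over regression designs with smallest singular value bounded below. Our bounds concern each individual $V$, without structural or eigenvalue assumptions.

### 1.3. *Outline of the Paper*

Section 2 defines the modulus and states the general results. Section 3 evaluates it for two families with unbounded eigenvalues, and Section 4 treats wavelet coefficients. Section 5 records what remains open. The proofs are in Appendix A.

## 2. BOUNDS ON THE MINIMAX RATIO

### 2.1. *A Modulus for the Covariance*

Give index $i$ the mass $\mu_i=\sigma_i^2/\overline{\sigma^2}$, and write $\mu(D)=\sum_{i\in D}\mu_i$. The total mass is $n$. For $\rho>0$ define

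$$\lambda_\rho(V)=\sup_{\ell>0}\ \min_{D:\,\mu(D)\le e^\ell}\ \sup_{0<\theta^{\mathrm T}V^{-1}\theta\le2\ell}\ \frac{\sum_{i\notin D}\theta_i^2}{\sum_i\{(\theta_i^2/\rho^2)\wedge\sigma_i^2\}}.\tag{5}$$

For $\rho=0$ take the denominator to be $\sum_{\theta_i\ne0}\sigma_i^2$.

A signal with $\theta^{\mathrm T}V^{-1}\theta$ appreciably below $2\ell$ will be missed if it is one of $e^\ell$ unrelated possibilities. With $\rho=1$, the fraction in (5) compares the loss from missing it with its ideal risk. The minimum over the discarded set $D$ ensures that there really are that many possibilities.

The constraint implies $\theta_i^2\le2\ell\sigma_i^2$, so the fraction is at most $\max(\rho^2,2\ell)$. Only $\ell<\log n$ contributes. Hence, for $\rho\ge1$,

$$\lambda_0\le\lambda_1\le\lambda_\rho\le\rho^2\lambda_1,\qquad\lambda_\rho\le\max(\rho^2,2\log n).\tag{6}$$

### 2.2. *Main Theorem*

**Theorem 1.** For each $\eta\in(0,1)$ there are constants $\rho\ge1$ and $C$, depending only on $\eta$, such that, for all $n\ge16$ and all positive definite $V$,

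$$(1-\eta)\lambda_1(V)-C\ \le\ \Lambda(V)\ \le\ (1+\eta)\lambda_\rho(V)+C(\log\log n)^4.\tag{7}$$

By (6) there are three immediate consequences.

(a) With an absolute constant $C$,
$$\tfrac12\lambda_1(V)-C\le\Lambda(V)\le C\{\lambda_1(V)+(\log\log n)^4\}.$$

(b) For any sequence $V_n$, the ratio $\Lambda(V_n)$ has order $\log n$ *if and only if* $\lambda_1(V_n)$ does.

(c) If $\lambda_\rho(V_n)-\lambda_1(V_n)=o(\log n)$ for every fixed $\rho\ge1$, then $\Lambda(V_n)=\lambda_1(V_n)+o(\log n)$.

The main work lies in the upper bound. The modulus compares one signal with zero, whereas an estimator must distinguish between exponentially many supports, whose interactions may occur at all scales. We cover the large co-ordinates of $\theta$ in stages, using short descriptions, and show that the modulus controls what remains at each stage. A martingale then converts description length into risk.

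### 2.3. *Removing the Conditions*

The construction used for the lower bound in (7) also settles the conjecture mentioned in Section 1.1.

**Theorem 2.** Inequality (4) holds uniformly over all positive definite $V_n$.

An estimator whose $i$th component depends only on $X_i$ has the same risk under $V$ as under $\operatorname{diag}(V)$. By theorem 2, its worst ratio is at least $\{2+o(1)\}\log n$ for every $V$. Thus statement (b) says exactly when universal soft thresholding is optimal in order.

### 2.4. *An Explicit Constant*

Maximizing in (5) over vectors supported on a set $T$ gives

$$\lambda_0(V)=\sup_{\ell>0}\ 2\ell\min_{\mu(D)\le e^\ell}\ \max_{T\ne\emptyset}\frac{\|\operatorname{cov}(X_{T\setminus D}\mid X_{T^c})\|_{\rm op}}{\sum_{i\in T}\sigma_i^2}.\tag{8}$$

Singletons give the ratios $\tau_i^2/\sigma_i^2$, of which (4) uses a weighted average. The exact answer requires a maximum, and it requires clusters.

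**Theorem 3.** Suppose that the correlation matrices of $V_n$ have eigenvalues bounded away from 0 and $\infty$. Suppose also that their blocks with rows $\{i:\sigma_i^2>tx\}$ and columns $\{i:\sigma_i^2\le x\}$ have operator norm tending to 0 as $t\to\infty$, uniformly in $n$ and $x>0$. Then
$$\Lambda(V_n)=\lambda_0(V_n)+o(\log n).$$

Both assumptions hold if $V_n$ has bounded condition number. They also allow the widely differing variances of Section 4.

## 3. EXAMPLES

### 3.1. *Equicorrelated Noise*

Let $V=(1-r)I+r\mathbf 1\mathbf 1^{\mathrm T}$, with $r\in(0,1)$ fixed. Bounds (3) and (4) place $\Lambda/(2\log n)$ asymptotically between $1-r$ and 1. In fact

$$\Lambda(V)\sim2\max(r,1-r)\log n.$$

The vectors allowed in (5) are $\theta=a\mathbf 1+v$ with $a^2/r+\|v\|^2/(1-r)\le2\ell$. If $|a|\le1$, the fraction is at most $\max(\rho^2,\max_i\theta_i^2)\le\{2+o(1)\}(1-r)\log n$. If $|a|>1$, take $D=\emptyset$. The square roots of the numerator and denominator then have order at least $\sqrt n$, and $v$ changes them by $O(\sqrt{\log n})$. The fraction is therefore at most $\{2+o(1)\}r\log n$.

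With $e^\ell=n/\log n$, a single spike outside $D$ and a constant vector attain the two values. Statement (c) now applies.

### 3.2. *Orders below $\log n$*

Let $n=2^J$ and $1\le m\le J$. Let the rows of the $n\times m$ matrix $U$ run equally often through $\{\pm m^{-1/2}\}^m$, and put $V=UU^{\mathrm T}+n^{-1}I$. Here $\overline{\tau^2}=O(n^{-1})$, so (4) is uninformative.

The vectors in (5) are $Uw+v$ with $\|w\|^2+n\|v\|^2\le2\ell$. If $\|w\|\le1$ the fraction is bounded. Otherwise $v$ is negligible and $\|Uw\|^2=n\|w\|^2/m$. By the Paley–Zygmund inequality, a fixed proportion of the entries of $Uw$ have square at least $\|w\|^2/(2m)$. The fraction thus has order $\max(1,\|w\|^2/m)$, even after $\sqrt n$ indices are discarded. Hence $\lambda_1\asymp m^{-1}\log n$, and for large $n$

$$\Lambda(V)\asymp m^{-1}\log n\qquad\text{if }m\le(\log n)/(\log\log n)^4.$$

## 4. SHORT- AND LONG-RANGE DEPENDENCE

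Fix an orthonormal multiresolution analysis whose scaling function $\phi$ and wavelet $\psi$ are compactly supported and continuously differentiable. We consider versions of the two noise models of Johnstone and Silverman (1997).

In the *short-range model*, $n=2^J$ and $V_n=\mathcal W\Gamma_n\mathcal W^{\mathrm T}$. Here $\mathcal W$ is the periodic discrete wavelet transform, and $\Gamma_n$ is circulant with eigenvalues $g(2\pi k/n)$ for a fixed continuous, strictly positive spectral density $g$.

In the *long-range model*, $n=2^J-1$ and $V_n$ is the covariance matrix of $\int\psi_{jk}\,dB_H$, for $0\le j<J$ and $1\le k\le2^j$. Here $B_H$ is fractional Brownian motion with $H=1-\alpha/2$ and $0<\alpha<1$.

**Theorem 4.** In the short-range model, $\Lambda(V_n)\sim2\log n$. In the long-range model, $\Lambda(V_n)\sim\lambda_0(V_n)$ and

$$0<\liminf\frac{\Lambda(V_n)}{2\log n}\le\limsup\frac{\Lambda(V_n)}{2\log n}<1.$$

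So the factor $\overline{\tau^2}/\overline{\sigma^2}$ can be deleted from (4) in the first model. In the second, every co-ordinatewise estimator loses a constant factor. The difference arises because short-range noise becomes white at coarse levels, while self-similar noise never does.

## 5. SOME FURTHER REMARKS

Theorem 1 does not determine the order of $\Lambda$ when $\lambda_1$ is of smaller order than $(\log\log n)^4$. Nor does it give the exact constant for sequences in which $\lambda_\rho$ depends on $\rho$ to first order. The estimator behind the upper bound depends on $V$ and comes from a minimax argument. It would be useful to have a fast procedure attaining (8) in the long-range model.

## APPENDIX A: PROOFS AND DETAILS

### A.1. *Standardization*

Divide $X_i$ and $\theta_i$ by $\sigma_i$. Then $X=\theta+Az$, where $z\sim N(0,I)$ and $A$ is invertible with rows of unit length. In particular $|(Aw)_i|\le\|w\|$.

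Integrals over indices, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_\mu$ refer to $\mu$, while $\|\cdot\|$ is Euclidean. Absolute values of vectors and kernels are taken entrywise. Put $B_\rho(h)=\int(h^2/\rho^2)\wedge1$. The ratio in (2) becomes $E\|\hat\theta-\theta\|_\mu^2/\{1+B_1(\theta)\}$. The fraction in (5) becomes $\|h1_{D^c}\|_\mu^2/B_\rho(h)$, with $h=Aw$ and $\|w\|^2\le2\ell$.

### A.2. *Lower Bounds*

We attach the three-point prior of Donoho and Johnstone (1994) to whole vectors, and condition on the other components as in Johnstone and Silverman (1997).

**Lemma 1.** Let $h_k=Aw_k$ be finitely many non-zero vectors with $\|w_k\|^2\le2\ell$. Let $T_k$ be disjoint sets with $\sum\mu(T_k)\ge e^\ell$, and put $M=\sum\max\{B_1(h_k),\mu(T_k)\}$. If $\ell$ exceeds a constant depending only on $\eta$, then

$$\Lambda(V)\ge(1-\eta)M^{-1}\sum_k\|h_k1_{T_k}\|_\mu^2.$$

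*Proof.* Fix $a\in(0,1)$ with $a^2>1-\eta$, and let $p=\ell e^{-\ell}$. Take $\theta=a\sum\varepsilon_kh_k$, where the independent $\varepsilon_k$ equal $\pm1$ with probability $p/2$ each and are otherwise 0. At each co-ordinate, use a union bound for the terms with $|h_{ki}|>1$ and add the variances of the others. This gives $EB_1(\theta)\le pM$. As $pM\ge\ell$, we have $1+EB_1(\theta)\le pM(1+1/\ell)$.

Given the other $\varepsilon$s, a sufficient statistic for $\varepsilon_k$ is $x\sim N(a\|w_k\|\varepsilon_k,1)$. The posterior odds of $\varepsilon_k\ne0$ are at most $pe^{x^2/2}/(1-p)$. They tend to 0 uniformly on the event $|x|\le a\sqrt{2\ell}+\ell^{1/4}$, whose probability given $\varepsilon_k\ne0$ tends to 1 as $\ell\to\infty$. The Bayes risk on $T_k$ is therefore at least $\{1-o(1)\}pa^2\|h_k1_{T_k}\|_\mu^2$.

Sum over $k$, and note that the Bayes risk cannot exceed $\Lambda\{1+EB_1(\theta)\}$. □

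Theorem 2 follows on taking $\ell=\log n$, $T_i=\{i\}$ and $h_i=\sqrt{2\ell}\,(\tau_i/\sigma_i)1_{\{i\}}$, for which $M=n$.

For theorem 1, let $1<x<\lambda_1$. There is $\ell>x/2$ such that every $D$ with $\mu(D)\le e^\ell$ admits an allowed $h$ with $\|h1_{D^c}\|_\mu^2>xB_1(h)$. The set $T=\{i\notin D:|h_i|>1\}$ then satisfies $\|h1_T\|_\mu^2>(x-1)B_1(h)$ and $0<\mu(T)\le B_1(h)$. Start from $D=\emptyset$ and add such sets to $D$ until its mass exceeds $e^\ell$. Lemma 1 gives $\Lambda\ge(1-\eta)(x-1)$ whenever $x$ is sufficiently large. This proves the lower bound in (7).

### A.3. *Proof of the Upper Bound*

Several ideas are borrowed. Covering a set by a 'container' with a short description goes back to Kleitman and Winston (1982). The sampling in lemma 4 is Maurey's method (Pisier, 1981). Localizing an inverse by polynomial approximation follows Demko *et al.* (1984). Section A.3.4 uses an energy increment argument of the kind found in regularity lemmas (Tao, 2006); compare also Eldan (2020).

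#### A.3.1. *Reduction to a Bayes problem*

Below, $c$ denotes absolute constants and $C$ denotes constants depending only on $\eta$. It suffices to take $\eta\le1/100$ and prove the bound with $1+c\eta$ in place of $1+\eta$. Put

$$N=\log n,\qquad\lambda=\lambda_\rho+C_0(\log N)^4,\qquad\beta=\lambda/\rho^2,$$
$$L=\lceil30\sqrt{\beta/\eta}\,\log N\rceil,\qquad K=N^{100L},\qquad\delta=N^{-20},\qquad d=N^{21}.$$

The numbers $\rho\ge2$ and $C_0$ will be chosen in terms of $\eta$, and no constant $C$ depends on them. By (3) we may assume that $n$ is large in terms of these choices. Then $\lambda\le3N$ and $1/\eta\le\beta\le N$. Also

$$\log K\le C\sqrt\lambda\,(\log N)^2\le C\lambda/\sqrt{C_0},\tag{9}$$

so we may require $8\log K\le\eta\lambda$.

We shall show that every finitely supported prior has Bayes risk at most $\lambda'b$, where $\lambda'=(1+c\eta)\lambda$ and $b=1+EB_1(\theta)$. This implies $\Lambda\le\lambda'$. Indeed, given $\epsilon>0$, the separating hyperplane theorem supplies an estimator with risk at most $\lambda'\{1+B_1(\theta)\}+\epsilon$ on any finite parameter set. Each such constraint defines a convex subset of $L^2(P_0)$, closed by Fatou's lemma. The set for $\theta=0$ is bounded, hence weakly compact, so all the constraints can be met together.

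Fix the prior, and let $S=\{i:|\theta_i|>1\}$.

**Lemma 2.** There is a conditional expectation $\hat z$ of $z$ such that, with $u=\hat z-z$ and $h=Au$, the Bayes risk is at most $E\|h\|_\mu^2/(1-\eta)$, and

$$E\|h1_{S^c}\|_\mu^2\le2b/\eta.\tag{10}$$

*Proof.* Let $\hat\theta_s$ be the posterior mean given $X_s=\theta+s^{-1/2}Az$. We use the mismatched estimation bound of Verdú (2010). If a second prior has expectation $E'$, posterior mean $\hat\theta'_s$ and relative entropy $\mathcal D$ with respect to the first, then

$$\int_0^\infty E'\|A^{-1}(\hat\theta_s-\hat\theta'_s)\|^2\,ds\le2\mathcal D.$$

(In any dimension this follows from Girsanov's formula and data processing, applied to Brownian motion with drift $A^{-1}\theta$.)

If $q=P(i\notin S)>0$, take the second prior to be the first conditioned on $i\notin S$, so that $\mathcal D=\log(1/q)$. By orthogonality,
$$E'(\theta_i-\hat\theta_{si})^2\le E'\theta_i^2+E'(\hat\theta'_{si}-\hat\theta_{si})^2.$$
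Since $q\log(1/q)\le1-q$, the average of $E\{(\theta_i-\hat\theta_{si})^2;i\notin S\}$ over $s\in[1-\eta,1]$ is at most $E(\theta_i^2;i\notin S)+2P(i\in S)/\eta$. Integrate over $i$ and choose an $s$ that does no worse than the average.

Put $\hat z=E(z\mid X_s)$, so that $h=\sqrt s\,(\theta-\hat\theta_s)$. Adding noise cannot decrease the Bayes risk, and both claims follow. □

#### A.3.2. *Covering the large co-ordinates*

Let $\gamma_j=n(1+\eta)^{-j}$, and let $j^*\le CN$ be the first $j$ with $\gamma_j\le1/n$. The following objects are defined for each $\gamma=\gamma_j$, $1\le j\le j^*$, with the dependence on $j$ suppressed.

Regard $A$ as a map into $L^2(\mu)$, and identify operators on that space with their kernels relative to $\mu$. Set $G=A(A^*A+\gamma I/\beta)^{-1}A^*$. Then $0\preceq G\preceq I$ and

$$\beta\langle f,(I-G)f\rangle=\min_w\{\gamma\|w\|^2+\beta\|f-Aw\|_\mu^2\},\tag{11}$$

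$$\int G(i,\cdot)^2\le G(i,i)\le N/\gamma.\tag{12}$$

Write $G=G'+G''$, where $G'$ retains the entries exceeding $\delta/\gamma$ in absolute value. By (12), $\int|G'(i,\cdot)|\le d$, and so $\|G''\|_{\rm op}\le1+d$. Using operator powers, define

$$Z=\sum_{m\ge1}\{|G'|/(2d)\}^m,\qquad\varphi_i=\min\{1,K\gamma Z(i,\cdot)\},\qquad\mathcal B_i=\{\varphi_i=1\}.$$

The kernel $Z$ is symmetric with row integrals at most 1. Hence $\mu(\mathcal B_i)\le\int\varphi_i\le K\gamma$.

Call $\ell$ a *level* if $\ell\le2N$ and $\ell-\lambda/2$ is a non-negative integer. For each level choose $D_\ell$, of mass at most $e^\ell$, such that

$$\|(Aw)1_{D_\ell^c}\|_\mu^2\le\lambda B_\rho(Aw)\qquad\text{whenever }\|w\|^2\le2\ell.\tag{13}$$

The remark preceding (6) allows us to take $D_{\lambda/2}=\emptyset$. Let $\ell_i$ be the largest level with $\mu(\mathcal B_i\cap D_\ell)\le\eta\gamma$.

By symmetry, $\sum_i\mu_i\,\mu(\mathcal B_i\cap D)\le K\gamma\mu(D)$ for every $D$. Taking $D=D_{\ell+1}$ gives $\mu\{i:\ell_i=\ell\}\le Ke^{\ell+1}/\eta$. At the top level this bound holds trivially. Therefore

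$$\sum_i\mu_ie^{-\ell_i}\le K^2.\tag{14}$$

We now cover $S$. Each index has a score, initially 0. Let $O$ be the current set of indices with score at least $\eta$, and let $R=S\setminus O$. A *move* adds a function $0\le\chi\le1$ to the scores. Its *gain* is $\int_R\chi$, evaluated just before the move. The total gain of all moves is at most $(1+\eta)\mu(S)$.

Call $i$ *heavy* if $\int_R\varphi_i>2\gamma\ell_i/\lambda$. Stages $j=1,\dots,j^*$ are run in order, each in two steps.

(i) Draw $\lceil Kn/\gamma\rceil$ candidates from $\mu/n$, independently of each other and of everything else. Examine them in turn. If candidate $i$ is currently heavy, accept it and make the move $\varphi_i$.

(ii) Associate with each list of indices $i_1,\dots,i_m$ and signs $\varepsilon_1,\dots,\varepsilon_m$ the set
$$W=\Big\{k:\Big|\sum_a\varepsilon_aG''(k,i_a)\Big|\ge\delta/(2\gamma)\Big\}.$$
While some list satisfies $\mu(R\cap W)>mN\gamma+\mu(W)/K$, choose one by a fixed rule and make the move $1_W$. This terminates, since each such move shrinks $R$.

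Let $H_j$ be the set of heavy indices at the end of stage $j$. At that time define the container

$$\mathcal C_j=\mathcal C_{j-1}\cup O\cup\{Z1_O>1/K\},\qquad\mathcal C_0=\emptyset.$$

The $j$th *message* records the acceptances and lists of stage $j$. Given the candidates, the messages are functions of $S$, and the first $j$ determine $\mathcal C_j$. Let $e_j$ be the conditional Shannon entropy of the $j$th message given the candidates.

**Lemma 3.** We have $\mu(\mathcal C_{j^*})\le K^3\mu(S)$, $E\mu(H_j)\le2b/K$ and

$$\sum_j2\gamma_je_j\le(1+\eta)^2\lambda b.\tag{15}$$

*Proof.* A move in step (i) gains more than $\gamma$. Thus every move has $\int\chi$ at most $K$ times its gain, and $\mu(O)\le2K\mu(S)/\eta$ throughout. Also $\mu\{Z1_O>1/K\}\le K\mu(O)$. The first claim follows.

The heavy set decreases during a stage, so the expected number of acceptances is at least $(K/\gamma)E\mu(H_j)$. Their number is at most $2\mu(S)/\gamma$, which proves the second claim.

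A Bernoulli($q$) variable has entropy at most $qx+e^{-x}$ for every $x$. Apply this to each acceptance indicator with $x=\ell_i+4\log K\le(1+\eta)\ell_i$. By (14) and the definition of heaviness, step (i) contributes to $2\gamma e_j$ at most $(1+\eta)\lambda$ times its expected gain, plus $4/K$.

For step (ii), give the empty record probability $1-n^{-2}$. Encode other records in an alphabet of $2n$ signed indices and two terminators, with the remaining probability $n^{-2}$. A non-empty record then has code length at most $8N\sum m$. Its entropy contributes to $2\gamma e_j$ at most 16 times the expected gain, plus $4/n$. Summing over stages proves (15). □

#### A.3.3. *Some key lemmas*

The next three lemmas are deterministic. In them $O$ and $R$ are taken at the end of stage $j$.

**Lemma 4.** If $|f|\le1_S$, then $\int_R|G''f|\le cN^{-18}\mu(S)$.

*Proof.* Write $M=\mu(S)$, which we may assume positive. We have $|G''f|\le\delta M/\gamma$. For $\delta\le x\le\delta M/\gamma$, put
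$$m=\lceil\delta M/(\gamma x)\rceil\le2\delta M/(\gamma x)\le2M/\gamma.$$
Draw $m$ independent pairs $(i_a,\varepsilon_a)$, with $i_a$ distributed as $\mu/M$ on $S$ and $E(\varepsilon_a\mid i_a)=f_{i_a}$. Let $Y=\sum\varepsilon_aG''(\cdot,i_a)$, so that $EY=(m/M)G''f$.

If $|(G''f)_k|>x$, then $|EY_k|\ge\delta/\gamma$, while each summand is bounded by $\delta/\gamma$. Expanding the fourth central moment gives $EY_k^4\le c(EY_k^2)^2$. The Paley–Zygmund inequality then gives $P(k\in W)\ge1/c$.

By (12), $E\|Y\|_\mu^2\le mN/\gamma+m^2(1+d)^2/M$, so Markov's inequality gives $E\mu(W)\le Km\gamma$. No move of type (ii) is available. Taking expectations in that statement yields

$$\mu(R\cap\{|G''f|>x\})\le cmN\gamma\le cN\delta M/x.$$

Integrate over $x$, using the bound $M$ for $x<\delta$ and the inequality $M/\gamma\le2n^2$. □

Let $R'=R\setminus H_j$, let $Q$ be the restriction of the kernel $G'$ to $R'\times R'$, and put $r=1-(1+\eta)^{-3}/\beta$.

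**Lemma 5.** If $P$ is a polynomial of degree at most $L$ with $|P|\le1$ on $[-r,r]$, then $P(Q)$ has norm at most $N^3$ on $L^\infty(R')$.

*Proof.* Fix $i\in R'$ and let $T=R'\cap\mathcal B_i$. Since $i$ is not heavy,

$$\mu(T)\le2\gamma\ell_i/\lambda\le N\gamma,\qquad\int_{R'\setminus T}Z(i,\cdot)\le N/K.\tag{16}$$

Apply (13) with $\|w\|^2=2\ell_i$, and use $\mu(T\cap D_{\ell_i})\le\eta\gamma$. This gives

$$\|(Aw)1_T\|_\mu^2\le(1+\eta)\gamma\|w\|^2+\beta\|(Aw)1_{T^c}\|_\mu^2.$$

By homogeneity the inequality holds for all $w$. For $f$ supported on $T$, since $\beta\ge1/\eta$,

$$\begin{aligned}\|f\|_\mu^2&\le(1+\eta)\|(Aw)1_T\|_\mu^2+(1+1/\eta)\|(f-Aw)1_T\|_\mu^2\\&\le(1+\eta)^2\{\gamma\|w\|^2+\beta\|f-Aw\|_\mu^2\}.\end{aligned}$$

By (11), the restriction of $G$ to $T$ has spectrum in $[0,1-(1+\eta)^{-2}/\beta]$. The restriction of $G''$ has norm at most $\delta N$. Hence the restriction $Q_T$ of $Q$ has spectrum in $[-r,r]$.

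Expand row $i$ of $QP(Q)$ as a sum over paths from $i$. The paths whose subsequent vertices all lie in $T$ contribute $P(Q_T)\{G'(i,\cdot)1_T\}$. By (12), (16) and the Cauchy–Schwarz inequality, this function has $L^1$-norm at most $N$.

Since $r\ge1/2$, the coefficients of $P$ have absolute sum at most $c^L$, as is seen by expanding in Chebyshev polynomials. For the remaining paths, sum over a step at which they lie in $R'\setminus T$, and bound each later step by $d$. Their total $L^1$-norm is at most
$$c^L(2d)^{L+1}\int_{R'\setminus T}Z(i,\cdot)\le N.$$
So $QP(Q)$ has norm at most $2N$ on $L^\infty(R')$.

Finally write $P(x)=P(0)+xP_1(x)$. Markov's inequality for polynomials gives $|P_1|\le2L^2$ on $[-r,r]$. Applying the preceding bound to $P_1$ shows that $P(Q)$ has norm at most $1+4NL^2\le N^3$. □

The next lemma bounds the energy outside the container.

**Lemma 6.** For every $w$ and every $\xi$ with $|\xi|\le N1_S$,

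$$\|\xi1_{\mathcal C_j^c}\|_\mu^2\le(1+\eta)^4\gamma_j\|w\|^2+c\{\beta\|\xi-Aw\|_\mu^2+N^3\mu(H_j)+N^{-8}\mu(S)\}.$$

*Proof.* Put $\beta_1=(1+\eta)^4\beta$ and $r_1=1-1/\beta_1$, so that $r_1/r\ge1+\eta/(2\beta)$. The Chebyshev polynomial $\mathcal T_L$ satisfies
$$\mathcal T_L(r_1/r)\ge\tfrac12(1+\sqrt{\eta/\beta})^L\ge N^{20}.$$
Lemma 5, applied to $\mathcal T_L(x/r)$, therefore confines the spectrum of $Q$ to $[-r_1,r_1]$.

Define the polynomials $p(x)=\mathcal T_L(x/r)/\mathcal T_L(1/r)$ and $q(x)=\{1-p(x)\}/(1-x)$. On $[-r,r]$ we have $|p|\le N^{-20}$ and $|q|\le4N$. Set

$$g=\xi1_{R'\setminus\mathcal C_j},\qquad f=q(Q)g,\qquad\xi'=\xi1_{R'}+\xi1_O,$$

with $f$ extended by 0 outside $R'$. By lemma 5, $|f|\le4N^5$ and $|(I-Q)f-g|\le N^{-16}$. Now

$$\langle f,(I-G)\xi'\rangle=\langle(I-Q)f,\xi1_{R'}\rangle-\langle f,G'(\xi1_O)\rangle-\langle f,G''\xi'\rangle.$$

The first term is within $N^{-15}\mu(S)$ of $\|g\|_\mu^2$. Expanding $q$ bounds the absolute value of the second by
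$$4N^3(cd)^L\int_{R'\setminus\mathcal C_j}Z1_O\le4N^3(cd)^L\mu(S)/K.$$
Lemma 4 bounds that of the third by $cN^{-12}\mu(S)$.

The spectral bound and lemma 4 also give

$$\langle f,(I-G)f\rangle\le\beta_1\|(I-Q)f\|_\mu^2+|\langle f,G''f\rangle|\le\beta_1\|g\|_\mu^2+cN^{-8}\mu(S).$$

Since $I-G\succeq0$, it follows that

$$\beta_1\langle\xi',(I-G)\xi'\rangle\ge2\langle f,(I-G)\xi'\rangle-\beta_1^{-1}\langle f,(I-G)f\rangle\ge\|g\|_\mu^2-cN^{-8}\mu(S).$$

Bound the left-hand side by (11). Both $\|\xi-\xi'\|_\mu^2$ and $\|\xi1_{\mathcal C_j^c}\|_\mu^2-\|g\|_\mu^2$ are at most $N^2\mu(H_j)$, and the lemma follows. □

#### A.3.4. *A martingale for the error*

Replace $u$, and hence $h$, by its conditional expectation on a finite partition $\mathcal F_*$ that determines $\theta$. Inequality (10) is preserved. A bound on $E\|h\|_\mu^2$ that is uniform in $\mathcal F_*$ passes to the original $h$ on refining the partition. Jensen's and the Cauchy–Schwarz inequalities give
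$$Eu=0,\qquad E\|u\|^2\le n,\qquad E\exp(a^{\mathrm T}u)\le\exp(2\|a\|^2).$$

Condition on the candidates, and put $\kappa=8/\eta^2$. Let $\mathcal F_0$ be trivial. To obtain $\mathcal F_j$, first refine $\mathcal F_{j-1}$ by the $j$th message. Then, for as long as possible, split an atom $\omega$ by an $\mathcal F_*$-measurable subset $\omega'$, of conditional probability $q>0$, such that

$$\|E(u\mid\omega')-E(u\mid\omega)\|^2>\kappa\log(e/q).$$

Finally set $\mathcal F_{j^*+1}=\mathcal F_*$. Write $u^{(j)}=E(u\mid\mathcal F_j)$, $h^{(j)}=Au^{(j)}$ and $\Delta_j=h^{(j+1)}-h^{(j)}$. Applying the stopping rule to the upper and lower tail events of $h_i$ gives

$$P(|h_i-h_i^{(j)}|\ge x\mid\mathcal F_j)\le6e^{-x^2/\kappa}.\tag{17}$$

This also holds for $j=0$, by the exponential moment bound, and trivially for $j=j^*+1$.

**Lemma 7.** Averaging also over the candidates,
$$\sum_{j=0}^{j^*}\gamma_jE\|u^{(j+1)}-u^{(j)}\|^2\le(1+c\eta)\lambda b.$$

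*Proof.* Work first with the candidates fixed. Let $U_j=E\|u^{(j)}\|^2$. Let $F_j$ be the sum of the entropies of the first $j$ messages, and let $F'_j$ be the entropy added by splits up to stage $j$. A split adds entropy at most $P(\omega)q\log(e/q)$. It increases the mean square of the conditional expectation of $u$ by at least $\kappa$ times this amount. Hence $F'_j\le U_j/\kappa$.

The partition $\mathcal F_j$ has entropy at most $F_j+F'_j$. Its conditional entropy given $\theta$ is at most $F'_j$, because $\theta$ determines the messages.

If a random vector $v$ satisfies $E\exp(a^{\mathrm T}v)\le\exp(\|a\|^2/2)$ for all $a$, Jensen's inequality gives $\|E(v\mid\omega)\|^2\le2\log\{1/P(\omega)\}$. Apply this to $\hat z$, and to $z$ conditionally on $\theta$, to obtain

$$\sqrt{U_j}\le\sqrt{2(F_j+F'_j)}+\sqrt{2F'_j}\le\sqrt{2F_j}+\eta\sqrt{U_j}.$$

After averaging over the candidates, $U_j\le2(1-\eta)^{-2}(e_1+\dots+e_j)$. The last term of the sum in the lemma is at most 1. Since $\gamma_j$ decreases, summation by parts bounds the others by $2(1-\eta)^{-2}\sum\gamma_{j-1}e_j$. Now use (15). □

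The splits serve to give the following bounds, which do not grow with the number of stages.

**Lemma 8.** We have
$$\sum_jE\|\Delta_j1_{S^c}\|_\mu^2\le Cb,\qquad\sum_jE\|\Delta_j1_{\mathcal C_j}\|_\mu^2\le Cb\log K.$$

*Proof.* Fix $i$, and write $Y=h_i$, $Y_j=h_i^{(j)}$ and $v_i=E(Y^2\wedge1)$. By (10), $\sum\mu_iv_i\le Cb$. By (17), all the conditional variances of $Y$ are at most $C$. Also there is $y=y(\eta)$ such that $|Y_j|>y$ implies $E(Y^2\wedge1\mid\mathcal F_j)\ge1/2$.

Let $\nu$ be the first time at which $|Y_j|>y$, so that $P(\nu<\infty)\le2v_i$. The squared increments after $\nu$ have expected sum at most $Cv_i$. The increment ending at $\nu$ is bounded by $|Y_\nu-Y|+|Y|+y$. On the event $i\notin S$ it therefore contributes at most $Cv_i+3E(Y^2;i\notin S)$.

For the increments ending before $\nu$, write $Y$ as its truncation to $[-1,1]$ plus $\sum_{m\ge1}(Y^{m,+}-Y^{m,-})$, where $Y^{m,\pm}=(\pm Y-m)_+\wedge1$. The martingale of the truncated part has expected quadratic variation at most $v_i$. Before $\nu$, the martingale of $Y^{m,\pm}$ lies in $[0,a_m]$, where $a_m=6\exp\{-(m-y)_+^2/\kappa\}$.

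Let $\Psi(x)=x^2$ on $[0,a_m]$, continued along its tangent for $x>a_m$. The quantity $\Psi(x')-\Psi(x)-\Psi'(x)(x'-x)$ is non-negative, and equals $(x'-x)^2$ when both points lie in $[0,a_m]$. Sum it along the martingale of $Y^{m,\pm}$. The squared increments ending before $\nu$ thus have expected sum at most $E\Psi(Y^{m,\pm})\le2a_mv_i$. Since $\sum\sqrt{a_m}\le C$, Minkowski's inequality bounds the corresponding sum for $Y$ by $Cv_i$. Integration over $i$ and (10) prove the first claim.

Next, for every $j$,

$$\operatorname{var}(Y\mid\mathcal F_j)\le C(\log K)\,E(Y^2\wedge1\mid\mathcal F_j)+K^{-3}.$$

This is immediate if $|Y_j|>y$. Otherwise split $E(Y^2\mid\mathcal F_j)$ at $Y^2=C\log K$ and use (17).

Apply the inequality at the stopping time when $i$ first enters $\mathcal C_j$. By orthogonality of increments, co-ordinate $i$ contributes to the second sum at most $\mu_i\{Cv_i\log K+K^{-3}P(i\in\mathcal C_{j^*})\}$. Lemma 3 completes the proof. □

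#### A.3.5. *Completion of proof*

For $j=0$ we have $\|\Delta_0\|_\mu^2\le\gamma_0\|u^{(1)}-u^{(0)}\|^2$. For $j\ge1$, let $\xi$ be $\Delta_j1_S$ truncated to $[-N,N]$, and put $t_j=\int\Delta_j^21_{\{|\Delta_j|>N\}}$. Then

$$\|\Delta_j\|_\mu^2\le\|\xi1_{\mathcal C_j^c}\|_\mu^2+\|\Delta_j1_{\mathcal C_j}\|_\mu^2+\|\Delta_j1_{S^c}\|_\mu^2+t_j,$$
$$\|\xi-\Delta_j\|_\mu^2\le\|\Delta_j1_{S^c}\|_\mu^2+t_j.$$

Each co-ordinate of $\Delta_j$ has moment-generating function at most $e^{8t^2}$, so $Et_j\le cn\exp(-N^2/64)$.

Apply lemma 6 with $w=u^{(j+1)}-u^{(j)}$, take expectations and sum over $j$. Since $j^*\le CN$, lemmas 3, 7 and 8 give

$$E\|h\|_\mu^2=\sum_jE\|\Delta_j\|_\mu^2\le\{(1+c\eta)\lambda+C\lambda/\rho^2+C\log K\}\,b.$$

Choose $\rho$ so that $C/\rho^2\le\eta$. Using (9), choose $C_0$ so that $\max(C,8)\log K\le\eta\lambda$. Lemma 2 now bounds the Bayes risk by $(1+c\eta)\lambda b$, which proves theorem 1. □

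### A.4. *Proof of Theorem 3*

By (6) and (7), it suffices to show that $\lambda_\rho\le\lambda_0+o(\log n)$ for fixed $\rho$. Here $C$ depends on the eigenvalue bounds.

Let $\Omega=(AA^{\mathrm T})^{-1}$. The block assumption passes to the $m$th power of $AA^{\mathrm T}$, on inserting the intermediate cut-offs $xt^{k/m}$. It then passes to $\Omega$ by uniform polynomial approximation of $1/x$ on the spectrum.

Fix $\epsilon>0$. We need only consider $\epsilon\log n\le2\ell\le2\log n$. Take the minimizing $D$ for $\lambda_0$ at this $\ell$. Let $h\ne0$ satisfy $h^{\mathrm T}\Omega h\le2\ell$, so that $\|h\|^2\le C\ell$, and put $M=B_\rho(h)$.

For an integer $t\ge2$, consider the bands $\{x<\mu_i\le tx\}$ with $x=\epsilon Mt^{-k}$, $1\le k\le t$. On one of them $\sum h_i^2\le C\ell/t$. With that $x$, set
$$T=\{i:\mu_i>tx,\ |h_i|>\rho\}.$$
Write $h=h1_T+h'+h''$, where $h''=h1_{\{\mu_i\le x\}}$. Then $\|h'\|^2\le C\ell/t+\rho^2t^t/\epsilon$. Taking first $t$ and then $n$ large gives

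$$(h1_T)^{\mathrm T}\Omega(h1_T)\le2\ell+2|(h1_T)^{\mathrm T}\Omega(h'+h'')|\le2\ell(1+\epsilon).$$

Since $\mu(T)\le M$, we obtain $\|h1_{T\setminus D}\|_\mu^2\le(1+\epsilon)\lambda_0M$. Also $\|h1_{T^c}\|_\mu^2\le\rho^2M+\epsilon M\|h\|^2$. Thus $\lambda_\rho\le(1+\epsilon)\lambda_0+\rho^2+C\epsilon\log n$ for large $n$, and $\epsilon$ is arbitrary. □

### A.5. *Proof of Theorem 4*

*Short-range model.* Take $j=J-\lceil\sqrt J\rceil$. A row $w$ of $\mathcal W$ at level $j$ consists of the coefficients of the periodized $\psi_{jk}$ in the periodized basis $\{\phi_{Jt}\}$. For large $J$, its distance from its cyclic shift is $\|\psi-\psi(\cdot-2^{j-J})\|_{L^2}$, which tends to 0. Its discrete Fourier transform therefore concentrates at frequency 0. It follows that $w^{\mathrm T}\Gamma_nw\to g(0)$ and $w^{\mathrm T}\Gamma_n^{-1}w\to1/g(0)$.

Hence $\tau_i^2/\sigma_i^2\to1$ uniformly on this level. Its mass is $e^\ell$ with $\ell\sim\log n$. Apply lemma 1 to the vectors $\sqrt{2\ell}\,(\tau_i/\sigma_i)1_{\{i\}}$ on the level, and combine the result with (3).

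*Long-range model.* Put $s=(1-\alpha)/2$. Up to a constant, the covariance form is the inner product of the homogeneous Sobolev space $\dot H^{-s}$, and $\sigma_j^2\propto4^{-js}$. We use the norm equivalence (Meyer, 1990)

$$\Big\|\sum a_{jk}\psi_{jk}\Big\|_{\dot H^t}^2\asymp\sum4^{jt}a_{jk}^2,\qquad|t|<1.$$

With $t=-s$ it gives the eigenvalue assumption of theorem 3. If $f$ involves only levels at most $j$, and $f'$ only levels at least $j+m$, then

$$|\langle f,f'\rangle_{\dot H^{-s}}|\le\|f\|_{L^2}\|f'\|_{\dot H^{-2s}}\le C2^{-ms}\|f\|_{\dot H^{-s}}\|f'\|_{\dot H^{-s}},$$

which gives the block assumption. The eigenvalue bounds also keep $\tau_i^2/\sigma_i^2$ away from 0. Theorems 2 and 3 now give $\Lambda\sim\lambda_0\asymp\log n$.

It remains to prove the strict upper bound. The within-level correlation at a large lag $k$ is proportional to $\iint\psi(x)\psi(y)(k+x-y)^{-\alpha}\,dx\,dy$. Since $\psi$ has compact support, it has a first non-zero moment, of order $m$ say. By Taylor expansion the integral is asymptotic to a non-zero multiple of $k^{-\alpha-2m}$. So the correlation is non-zero at some fixed lag.

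Outside a fixed set $D$ of coarse coefficients, each index $i$ therefore has a partner $i'$ of equal variance with this correlation. Moreover $\mu(D)=O(n^{1-\alpha})$.

All correlations between distinct indices are bounded away from $\pm1$. Hence there is a fixed $\epsilon>0$ with the following property. If $h=Aw$, $\|w\|=1$ and $h_i^2>1-\epsilon$, then $h_k^2\le1-2\epsilon$ for all $k\ne i$, and $h_{i'}\ne0$ if $i\notin D$. Averaging over $i$ and its partner when such an $i\notin D$ exists, we obtain in all cases

$$\|h1_{D^c}\|_\mu^2\le(1-\epsilon)\,\mu\{k:h_k\ne0\}.$$

Use this $D$ in (5) when $e^\ell\ge\mu(D)$, and use the bound $2\ell$ otherwise. Then $\lambda_0\le2\max(1-\epsilon,1-\alpha)\log n+O(1)$, as required. □
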